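# The Sharp Sample Size for Monte-Carlo Maximum Entropy on the Sphere, and an Area Inequality for Band-Limited Functions in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The Monte-Carlo maximum entropy method reweights random draws so that they satisfy given moment conditions. This paper determines, to first order, how many draws it needs on the two-dimensional sphere when all $m$ polynomial moments up to a growing degree are imposed. For a fixed continuous positive target density and uniform draws, the probability that a solution exists passes from zero to one at $m\log m/j_0^2$ draws, where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$. The proof rests on a new sharp inequality. A nonzero real integrable function on the plane, with frequencies in the disc of radius 2 and nonnegative integral, is positive on a set of area at least $\pi j_0^2$. This also gives the asymptotic solution of Babenko's extremal problem on the two-dimensional sphere.

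## 1 Introduction

The maximum entropy (maxent) principle selects, among distributions with prescribed moments, the one closest in cross-entropy to a reference measure. Kim and Lee (2008) proposed taking the empirical measure of $n$ uniform draws as the reference. Numerical integration is then unnecessary, and simulation reduces to weighted resampling. They studied consistency for a fixed number $m$ of moments and recommended the method for problems with many moments. With many moments, however, the draws may admit no valid weights at all.

The existence of such weights has been studied as a problem of positive quadrature. Mhaskar, Narcowich and Ward (2001) showed that sufficiently dense sets on the sphere carry positive quadrature rules. Hayakawa, Lyons and Oberhauser (2023) determined the required sample size up to a factor of order $m$ in terms of Tukey depth. Neumayer, Schäfer and Ullrich (2026) showed that a constant multiple of $m\log m$ draws from a suitable density suffices for general function spaces.

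The obstacle to a sharp answer is an extremal problem: how small can the set be on which a polynomial with zero mean is positive? Babenko (1984) solved it on the circle, and Arestov and Raevskaya (1997) solved it for certain weights on an interval. In higher dimensions the smallest *cap or ball* containing such a set is known. See Yudin (1995) for the sphere, and Gorbachev, Ivanov and Tikhonov (2020) for the band-limited problem that goes back to Logan (1983).

Those results use averaging over rotations, which does not control the *measure* of the set. Indeed, among spherical harmonics of a single degree the zonal ones need not be extremal (Andreev and Yudin, 2003). Since a random sample can miss a set of any shape, it is the measure that matters. We know of no earlier determination of its sharp asymptotic value in a dimension above one.

In this paper we solve the problem in dimension two. If $f\in L^1(\mathbb R^2)$ is real and somewhere positive, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ vanishes for $|\xi|>2$, we prove that

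$$|\{f>0\}|\ \ge\ \pi j_0^2+\frac{\int f}{\max f}.\tag{1}$$

We deduce that on the sphere, for continuous positive target and sampling densities $p$ and $q$, the method has a sharp threshold at

$$n=\frac{m\log m}{j_0^2\,\min q}.\tag{2}$$

That this many draws are necessary follows from Yudin's polynomial. The new part is that they suffice.

Section 2 states the empirical problem. Section 3 proves a weighted inequality on the line, which is the main step. Section 4 derives (1) and (2), together with a version for bivariate power moments on the disc.

## 2 Cross-Entropy Minimization on a Sample from the Sphere

Let $\sigma$ be the uniform probability measure on $S^2$, and let $\Pi_L$ be the space of restrictions to $S^2$ of real polynomials of degree at most $L$. Choose a basis $1,c_1,\dots,c_m$, so that $m=(L+1)^2-1$. Fix continuous, strictly positive probability densities $p$ and $q$ with respect to $\sigma$.

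The prescribed moments are $d=\int c\,p\,d\sigma$, and the draws $X_1,X_2,\dots$ are independent with density $q$. The empirical problem is

$$\min_w\sum_{i=1}^n w_i\log(nw_i)\quad\text{s.t.}\quad w_i\ge0,\quad\sum_i w_i=1,\quad\sum_i w_ic(X_i)=d.\tag{3}$$

Kim and Lee solve it through the dual problem

$$\min_\lambda\ \frac1n\sum_{i=1}^n\exp\{\lambda'(c(X_i)-d)\}.\tag{4}$$

The following criterion is standard.

**Proposition 1.** *(a) If every nonzero $f\in\Pi_L$ with $\int fp\,d\sigma\ge0$ is positive at some $X_i$, then (4) has a unique minimizer, and (3) is solved by strictly positive weights.*

*(b) If some $f\in\Pi_L$ with $\int fp\,d\sigma>0$ is nonpositive at all $X_i$, then (3) is infeasible and (4) has no minimizer.*

**Proof.** In case (a), apply the hypothesis to $f=\lambda'(c-d)$ for each $\lambda\ne0$. It shows that the objective of (4) is coercive and strictly convex. The first order condition says that the weights proportional to $\exp\{\lambda'c(X_i)\}$ are feasible, and they satisfy the Lagrange conditions for (3).

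In case (b), feasible weights would give $\int fp\,d\sigma=\sum w_if(X_i)\le0$. A minimizer of (4) would produce such weights. ∎

When (3) is feasible, its solution integrates a continuous function with error at most twice the uniform distance of that function from $\Pi_L$. This holds relative to every distribution with moments $d$, including the true maxent distribution.

## 3 A Weighted Inequality on the Line

Let $\mathcal B$ be the space of entire functions that are real on $\mathbb R$ and satisfy $|g(z)|\le Ce^{2|\operatorname{Im}z|}$ on $\mathbb C$ and $g(t)=O(|t|^{-3})$ on $\mathbb R$. Put

$$\mu(A)=\int_A|t|\,dt,\qquad I(g)=\int g\,d\mu,\qquad v(g)=\mu(\{g>0\}).$$

We write $\mu(s,t)$ for the measure of the interval $(s,t)$. The first positive zeros $j_0,j_1,j_2$ of $J_0,J_1,J_2$ satisfy

$$j_0^2=5.783\ldots,\qquad j_1^2=14.681\ldots,\qquad j_2^2=26.374\ldots$$

We use standard facts on Bessel functions from Watson (1944). The odd function $Q=J_1/J_2$ satisfies

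$$Q(z)=\frac4z-\sum_\zeta\frac{2z}{\zeta^2-z^2},\qquad Q'=\frac{3Q}z-1-Q^2,\tag{5}$$

where $\zeta$ runs over the positive zeros of $J_2$. Thus $Q$ maps the upper half-plane into the lower one, and $Q'<0$ between its real poles. Both $tQ(t)$ and $Q(t)/t-4/t^2$ decrease on $(0,j_2)$. Also $Q(j_0)=j_0/2$, $Q(j_1)=0$ and $Q(3)=0.697\ldots$

Write $Q=\cot\varphi$ with $\varphi$ continuous, odd and increasing. Then

$$\varphi'=1-\frac{3\sin2\varphi}{2t},\qquad\varphi(j_1)=\frac\pi2,\qquad\varphi(j_2)=\pi.\tag{6}$$

We begin with a family of quadrature rules. It is of the type studied by de Branges (1968), and contains Bessel rules of the kind introduced by Frappier and Olivier (1993).

**Proposition 2.** *Let $\alpha\in\mathbb R$, $\beta\ge0$, and $g\in\mathcal B$ with $g'(0)=0$. If $g\le0$ at every real solution of $Q(t)=\alpha+\beta t$, then*

$$I(g)\le(4-8\beta-2\alpha^2)\,g(0).$$

*Equality holds if $g$ vanishes at all these solutions.*

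**Proof.** Put $\psi(z)=\alpha+\beta z$ and, with $H_k^{(1)}$ the Hankel functions,

$$R(z)=z\,\frac{H_1^{(1)}(z)-\psi(z)H_2^{(1)}(z)}{J_1(z)-\psi(z)J_2(z)}.$$

The denominator equals $J_2(Q-\psi)$ and has no zeros in the open upper half-plane. On the real axis $\operatorname{Re}H_k^{(1)}(t)=\operatorname{sgn}(t)J_k(t)$, so $\operatorname{Re}R(t)=|t|$.

The nonzero real poles of $R$ are the solutions of $Q=\psi$. The Wronskian identity $J_2H_1^{(1)}-J_1H_2^{(1)}=2i/(\pi z)$ gives, at such a pole,

$$\pi i\operatorname{Res}_tR=\frac{2}{J_2(t)^2(\beta-Q'(t))}>0.$$

At the origin, the series expansions give

$$R(z)=\frac{2i}{\pi}\left(\frac{4\alpha}{z^2}+\frac{4\beta-2+\alpha^2}{z}\right)+O(1).$$

The asymptotic formulas for Bessel functions give $|R(z)|\le C|z|e^{-2\operatorname{Im}z}$ on a sequence of expanding upper semicircles that stay a fixed distance from the poles. By the Phragmén–Lindelöf principle, $|g(z)|\le C|z|^{-3}e^{2\operatorname{Im}z}$ there. The integrals of $gR$ over these semicircles therefore tend to zero.

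Apply Cauchy's theorem to $gR$, passing above the real poles along small semicircles, and take real parts. The term in $z^{-2}$ contributes a purely imaginary amount on its small semicircle. We obtain

$$I(g)=(4-8\beta-2\alpha^2)g(0)+\sum_{Q(t)=\psi(t)}\frac{2g(t)}{J_2(t)^2(\beta-Q'(t))}.\qquad∎$$

**Proposition 3.** *(a) If $\varphi(t)-\varphi(s)\ge\pi$, then $\mu(s,t)>11.15$.*

*(b) The function $\Lambda(t)=t^2+8Q(t)/t$ is at least $j_0^2+4$ on $(0,4.43]$.*

**Proof.** We first show that

$$\varphi(t)\le0.41\,t\ \text{ on }[0,j_1],\qquad\varphi(t)\le\pi-(j_2-t)\ \text{ on }[j_1,j_2].\tag{7}$$

The second bound holds because $\varphi'\ge1$ on $[j_1,j_2]$. For the first, let $\gamma=\pi/(2j_1)<0.41$. We have $\varphi(t)\sim t/4$ at zero and $\varphi(j_1)=\gamma j_1$. If $\varphi(t)>\gamma t$ on a maximal interval $(t_1,t_2)\subset(0,j_1)$, then $t_1>0$ and $\varphi'(t_1)\ge\gamma\ge\varphi'(t_2)$. At both points $\varphi'$ equals $1-3\sin(2\gamma t)/(2t)$, which is strictly increasing on $(0,j_1]$. This is a contradiction.

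(a) We may assume $\varphi(t)-\varphi(s)=\pi$ and, by symmetry, $|s|\le t$.

Suppose $s<0$ and $\mu(s,t)\le11.15$, that is, $s^2+t^2\le22.3$. Then $|s|<j_1<t<j_2$. By (7) and the Cauchy–Schwarz inequality, $j_2\le0.41|s|+t<5.11$, which is false.

If $0\le s\le2$, then $t\ge j_2$ and $\mu(s,t)\ge(j_2^2-4)/2>11.15$.

If $s>2$, use $u\ge(u+\frac32\sin2\varphi(u))\varphi'(u)$, which follows from (6). The sine term integrates to zero over a period, so

$$\mu(s,t)\ge\int_{\varphi(2)}^{\varphi(2)+\pi}\varphi^{-1}\ \ge\ 2\left(\frac\pi2-\varphi(2)\right)+\left(\frac{\pi j_2}2-\frac{\pi^2}8\right)+j_2\varphi(2).$$

Here we split the integral at $\pi/2$ and $\pi$ and used (7). Since $Q(2)\le2$, we have $\varphi(2)>0.46$, and the right side exceeds $11.4$.

(b) By (5),

$$\Lambda'(t)=\frac2t\left(1-\frac{2Q}t\right)(t^2+2tQ-4).$$

The last factor is positive on $(0,j_1]$, because $2tQ\ge j_0^2$ for $t\le j_0$ and $Q\ge0$ for $j_0\le t\le j_1$. The middle factor has the sign of $t-j_0$. Hence $\Lambda\ge\Lambda(j_0)=j_0^2+4$ on $(0,j_1]$. On $[j_1,4.43]$, (7) gives $Q\ge-\cot0.7$, so $\Lambda\ge j_1^2-3>j_0^2+4$. ∎

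The next two propositions move the zeros of a function. If $f\in\mathcal B$ has a nonempty bounded positivity set, we can write

$$f=-f_0\prod_{i=1}^{2r}(t-t_i),\qquad f_0\ge0\text{ on }\mathbb R,$$

where $t_1<\dots<t_{2r}$ are its sign changes. We call the intervals $(t_{2i-1},t_{2i})$ its *bands*. Their union is the positivity set, up to finitely many points. Moving the $t_i$ keeps the function in $\mathcal B$. When two of them meet, the resulting square is absorbed into $f_0$ and the number of bands drops.

Call $g\in\mathcal B$ *normalized* if $g(0)=1$, $g'(0)=0$ and $\{g>0\}$ is bounded.

**Proposition 4.** *If $g$ is normalized and $v(g)<11.15$, then $I(g)\le4$.*

**Proof.** Suppose $I(g)>4$. The nonnegative function $K=(2J_1(t)/t)^2$ has $I(K)=4$, by Proposition 2 with $\alpha=\beta=0$. Thus $f=g-K$ has a bounded positivity set and satisfies

$$f\in\mathcal B,\qquad f(0)=f'(0)=0,\qquad I(f)>0,\qquad v(f)<11.15.$$

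Call an endpoint of a band *inner* if it is a positive left endpoint or a negative right endpoint, and *outer* otherwise. Then

$$2v(f)=\sum_{\text{outer}}t_i^2-\sum_{\text{inner}}t_i^2.\tag{8}$$

Among all functions with the above properties, choose $f$ with the fewest bands, and then with the fewest inner endpoints. Since $f_0$ has a zero of order at least two at the origin, moving endpoints preserves $f(0)=f'(0)=0$.

Suppose there are two inner endpoints $s_1,s_2$. Replace the factor $(t-s_1)(t-s_2)$ by $(t-s_1)(t-s_2)+\eta\ell(t)$. Here $\ell\ne0$ is a polynomial of degree at most one, chosen so that $I$ does not depend on $\eta$; this is one linear condition. The sum of the squares of the two roots is convex in $\eta$, so by (8) $v$ is nonincreasing in one of the two directions.

Move in that direction until one of the two roots meets another endpoint or the origin. This must happen, because until then the roots are real and bounded. We have reduced the number of bands or the number of inner endpoints, a contradiction.

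Hence there is at most one inner endpoint. If there are at least two bands, there are three outer endpoints. Add a constant $\eta$ to the monic cubic with these roots. The sum of their squares is unchanged. Each of them contributes at most its square to $2v$, even after crossing the origin, so $v$ never exceeds its initial value.

Since $I$ is affine in $\eta$, it is nondecreasing in one direction. Move in that direction until two endpoints meet, as they must, since the cubic cannot keep three real roots. This again contradicts minimality.

So $f$ has a single band $(s,t)$. Choose $s'<s$, not a pole of $Q$, with $\mu(s',t)<11.15$. By Proposition 3(a), the equation $Q=Q(s')$ has no solution in the band. Proposition 2 now gives $I(f)\le0$, a contradiction. ∎

**Proposition 5.** *If $g$ is normalized and $v(g)<11.15$, then $v(g)-I(g)\ge j_0^2$.*

**Proof.** By Proposition 4, every counterexample satisfies the stronger bound

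$$v<j_0^2+4<9.79.\tag{9}$$

Let $(-a,b)$ be the band containing zero, and call the others side bands. A side band $(c,e)$ or $(-e,-c)$, with $0<c<e$, is *short* if $e<1.8c$. Choose a counterexample with the fewest bands, and then with the fewest short bands.

*There is no short band.* Suppose, reflecting if necessary, that $(c,e)$ is short. Write

$$(1-t/c)(1-t/e)=(1-\tau t)^2-\rho\tau^2t^2,\qquad\tau=\frac{c+e}{2ce},\qquad\sqrt\rho=\frac{e-c}{e+c}<\frac27.$$

Vary $\rho$ in this factor of $g$, keeping $\tau$ fixed. The function stays normalized and $I$ is affine in $\rho$. The band has measure $2\tau^{-2}\sqrt\rho\,(1-\rho)^{-2}$. The second derivative of this expression has the sign of $15\rho^2+10\rho-1$, which is negative on $(0,4/49]$.

Thus $v-I$ is concave, and it is nonincreasing in one direction. Move in that direction until the band disappears, meets another band, or ceases to be short. During the motion $v$ is continuous, and by (9) it cannot enter $[9.79,11.15)$. The final function is therefore still a counterexample, which contradicts minimality.

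*There is no side band.* Suppose there is one. After a reflection, we may assume that the side band reaching farthest from zero is $(c,e)$, on the right. Since $e\ge1.8c$,

$$\mu(c,e)\ge1.12\,c^2,\qquad\mu(c,e)\ge0.345\,e^2.\tag{10}$$

In particular $b<c<3$. Put $s=b$ if $e\le j_2$, and $s=c$ otherwise. Let $\alpha=Q(s)>Q(3)>0.69$.

No band contains a solution of $Q=\alpha$:

- The only solution in $(0,j_2)$ is the endpoint $s$. If $e>j_2$, Proposition 3(a) excludes a solution in $(c,e)$.
- If there is no side band on the left, then $\mu(-a,s)\le v$ by (10), and Proposition 3(a) excludes a solution in $(-a,0)$.
- If there is one, let $-e'$ be the leftmost endpoint. Since $e'\le e$, applying (10) on both sides gives $0.69e'^2\le v$. Hence $e'<j_1$, and $Q<0$ on $(-e',0)$.

Proposition 2 gives $v-I\ge v+2\alpha^2-4$. If $s=b$, then $v\ge b^2/2+1.12c^2\ge1.62b^2$. If moreover $b\le j_0$, then

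$$v+2\alpha^2\ge3.6\,bQ(b)\ge1.8j_0^2>j_0^2+4.$$

In the remaining cases $v\ge\min(1.62j_0^2,\ 0.345j_2^2)>9$ and $2\alpha^2>0.95$. In all cases $v-I>j_0^2$, a contradiction.

*A single band is impossible.* Assume $a\le b$. By (9), $b<4.43$. By Proposition 3(a), $\varphi(a)+\varphi(b)<\pi$, so $Q(b)>Q(-a)$. The line $\alpha+\beta t$ that agrees with $Q$ at $-a$ and $b$ thus has $\beta>0$. Since $Q-\alpha-\beta t$ decreases on each side of zero, it has no zero in $(-a,b)$. Hence

$$v-I\ge v+8\beta+2\alpha^2-4.$$

We have $Q(a)/a=\beta-\alpha/a$ and $Q(b)/b=\beta+\alpha/b$. Since $Q(t)/t-4/t^2$ decreases, this gives $-\alpha\ge4(1/a-1/b)\ge0$. By Proposition 3(b),

$$j_0^2+4\le\frac{\Lambda(a)+\Lambda(b)}2=v+8\beta-4\alpha\left(\frac1a-\frac1b\right)\le v+8\beta+\alpha^2.$$

Therefore $v-I\ge j_0^2$, the final contradiction. ∎

For large positivity sets we also need $g\le1$. We fold many bands onto one by a rational map that preserves $\mu$. This is a quadratic variant of Boole's measure-preserving maps and of Aleksandrov's averaging operator; see Cima, Matheson and Ross (2006).

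**Theorem 6.** *If $g\in\mathcal B$, $g\le g(0)=1$ on $\mathbb R$, and $\{g>0\}$ is bounded, then*

$$v(g)-I(g)\ge j_0^2.$$

**Proof.** Let $E$ be the union of the bands, and suppose that

$$D=v-I=\int(1_E-g)\,d\mu<j_0^2.$$

The integrand is nonnegative. By Proposition 5, it suffices to show that $v<11.15$.

*A balanced set.* Let $E_\pm$ be the parts of $E$ on the two half-lines, and assume $|E_-|\le|E_+|$ in Lebesgue measure. Take the largest $u\in[0,3.1]$ for which $B_-=E_-\cup(-u,0)$ satisfies $|B_-|\le|E_+|$. Choose $x\ge0$ so that $B_+=E\cap(x,\infty)$ has the same length $A$ as $B_-$. We can arrange that either $x=0$ or $A\ge u=3.1$. Put $B=B_-\cup B_+$ and $W=\mu(B)$. Then

$$\mu(B\setminus E)\le3.1^2/2,\qquad\mu(B\cap E)\ge v-x^2/2,\qquad W\ge A^2+xA.\tag{11}$$

*The folding map.* List the $r\ge2$ intervals of $B_-$ and $B_+$, merging any that touch on the same half-line. Let $a_i$ be the endpoint of the $i$th interval nearer to zero, and $b_i$ the farther one. Put $N=\prod(t-a_i)$ and $F=\prod(t-b_i)$. We have $\sum a_i=\sum b_i$ and $\sum(b_i^2-a_i^2)=2W$. Hence $M=(N-F)/W$ is monic of degree $r-2$.

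For $y>0$, the equation $N-yM=0$ is equivalent to $F/N=1-W/y$. On the $i$th interval, $F/N$ runs from $-\infty$ at $a_i$ to $0$ at $b_i$. On the gap just beyond $b_i$, it runs from $0$ to $+\infty$, or from $0$ to $1$ if the gap is unbounded.

Counting degrees, there are exactly $r$ simple real roots $t_i(y)$. The root $t_i(y)$ lies in the $i$th interval for $y<W$, and in the following gap for $y>W$. Each $t_i$ is smooth and injective, so it moves away from zero. Newton's identities give $\sum t_i(y)^2=\sum a_i^2+2y$. The numbers $t_i(y)t_i'(y)$ are therefore nonnegative and sum to one.

Define

$$G(y)=\sum_{i=1}^rg(t_i(y))\,t_i(y)t_i'(y).$$

Then $G\le1$ on $(0,\infty)$. Also $G\le0$ on $[W,\infty)$, since the gaps do not meet $E$. If $T\supset B$ is the union of the ranges of the $t_i$, then $\int_0^\infty G\,dy=\int_Tg\,d\mu$.

*The folded function is band-limited.* Let $\Gamma$ be a primitive of $tg(t)$. The sum $\sum\Gamma(t_i(y))$ is a symmetric entire function of the roots of a monic polynomial, so it is entire in $y$. So is its derivative $G$.

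The zeros of $M$ are simple, as there is one in each of the $r-2$ bounded gaps. For large complex $y$, $r-2$ of the roots are thus holomorphic in $1/y$ and contribute $O(|y|^{-2})$ to $G$. The other two satisfy $t_i=\pm\sqrt y+O(1)$ and $t_it_i'\to1/2$. It follows that $s\mapsto G(y_0+s^2)$ belongs to $\mathcal B$ for every $y_0\ge0$.

*The estimate.* Take $y_0=\max(W-j_1^2,0)$ and apply Proposition 2 with $\alpha=\beta=0$. The nodes are the nonzero zeros of $J_1$, so $\int_{y_0}^\infty G\,dy\le4G(y_0)\le4$. Therefore

$$\min(W,j_1^2)-4\le W-\int_0^\infty G\,dy=\int_T(1_B-g)\,d\mu\le D+\mu(B\setminus E).$$

If $W\ge j_1^2$, this and (11) give $D>5.87$, contrary to assumption. So $W<j_1^2$, and

$$D\ge\mu(B\cap E)-4\ge v-x^2/2-4.$$

Either $x=0$, or (11) gives $x<j_1^2/3.1-3.1<1.64$. Hence $v<j_0^2+4+1.345<11.15$. ∎

## 4 The Area Inequality and the Sample Size

We pass to the plane by restricting to lines through a maximum point. Brudnyi and Ganzburg (1973) used this device for the Remez inequality.

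**Theorem 7.** *Let $f\in L^1(\mathbb R^2)$ be real, continuous and somewhere positive, with $\hat f$ supported in $\{|\xi|\le2\}$. Then (1) holds. In particular, every nonzero real $f\in L^1(\mathbb R^2)$ with this frequency support and $\int f\ge0$ is positive on a set of area at least $\pi j_0^2$. Equality holds for*

$$f(x)=\frac{J_0(|x|)^2}{j_0^2-|x|^2}.$$

**Proof.** First suppose that $f$ is a Schwartz function with bounded positivity set. Translate and normalize so that $\max f=f(0)=1$. Each function $g_\theta(t)=f(t\cos\theta,t\sin\theta)$ satisfies the hypotheses of Theorem 6. In polar coordinates,

$$|\{f>0\}|-\int f=\int_0^\pi\big(v(g_\theta)-I(g_\theta)\big)\,d\theta\ge\pi j_0^2.$$

In general, $f$ tends to zero at infinity and has bounded derivatives of all orders. Take a Schwartz function $\phi$ with $0\le\phi\le\phi(0)=1$ and frequencies in $\{|\xi|\le2\}$. For small $\delta,\epsilon>0$, the function $(f(x)-\delta)\phi(\epsilon x)$ is Schwartz and has frequencies in $\{|\xi|\le2(1+\epsilon)\}$. Its positivity set is a bounded subset of $\{f>0\}$. Apply the first case after a dilation, and let $\delta\to0$ and then $\epsilon\to0$.

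The displayed function is the known extremal function of the radial problem. It is integrable, and it has the required frequencies by the Paley–Wiener theorem. It is positive exactly on $\{|x|<j_0\}$. Its integral vanishes by Proposition 2 with $(\alpha,\beta)=(0,1/2)$, for which the nodes are the zeros of $J_0$. ∎

We now return to the sphere. The next proposition reduces all possible obstructions to a family of only $O(m)$ sets.

**Proposition 8.** *For every $\epsilon\in(0,1)$ there is $C$ such that, for all large $L$, there is a family of at most $CL^2$ subsets of $S^2$ with the following properties. Each has $\sigma$-measure at least $(1-\epsilon)j_0^2/L^2$. Every nonzero $f\in\Pi_L$ with $\int fp\,d\sigma\ge0$ is positive throughout one of them.*

**Proof.** Fix a maximal $L^{-1}$-separated set $\mathcal N_L\subset S^2$, which has $O(L^2)$ points, and an orthonormal tangent frame at each point. Use the charts $\chi_x(z)=\exp_x(2z/L)$. The pullback of $\pi L^2\sigma$ has density $\sin(2|z|/L)/(2|z|/L)$, which tends to one locally uniformly.

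Let $\mathcal U_K$ be the finite family of unions of closed dyadic squares of side $2^{-K}$ in $[-K,K]^2$ that have area at least $(1-\epsilon/2)\pi j_0^2$. These families increase with $K$. It suffices to find $K$ such that, for $L\ge K$, every $f$ as in the statement is positive on some $\chi_x(U)$ with $x\in\mathcal N_L$ and $U\in\mathcal U_K$. Suppose instead that there is a sequence of counterexamples with $K\to\infty$ and $L\ge K$.

*Localization.* Fix a small $\delta\in(0,1/2)$. Put $k=\lceil\delta L/2\rceil$ and

$$\Phi_x(y)=\left(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\right)^4,\qquad\theta=\operatorname{dist}(x,y).$$

This Jackson kernel is a nonnegative polynomial of degree at most $\delta L$. It is $O((1+k\theta)^{-4})$, and it is bounded below by a positive constant for $\theta\le1/k$. Hence $\int L\theta\,\Phi_x\,d\sigma\le C_\delta\int\Phi_x\,d\sigma$.

Let $\eta=\delta\min p/C_\delta$ and $h=f\Phi_x$. By Fubini's theorem, the average over $x$ of

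$$\int hp\,d\sigma+\eta\int|h|\,(C_\delta-L\theta)\,d\sigma$$

is nonnegative. Choose $x$ at which this expression is nonnegative, and scale $h$ so that $\pi L^2\int|h|\,d\sigma=1$. Then

$$\pi L^2\int hp\,d\sigma\ge-\delta\min p,\qquad\pi L^2\int L\theta\,|h|\,d\sigma\le C_\delta+\frac{\max p}\eta.\tag{12}$$

*The planar limit.* Let $L'\le(1+\delta)L$ be the degree of $h$. We use the classical inequalities

$$\|h\|_\infty\le(L'+1)^2\|h\|_1,\qquad\|\nabla h\|_\infty\le L'\|h\|_\infty,\qquad\|\Delta^rh\|_2\le(L'(L'+1))^r\|h\|_2.$$

Let $x'\in\mathcal N_L$ be nearest to $x$. By the first two inequalities, a subsequence of $h\circ\chi_{x'}$ converges locally uniformly to a bounded function $H$. We may also assume that $x$ converges. The second bound in (12) prevents any loss of mass. Thus $\int|H|=1$, and the first bound and the continuity of $p$ give $\int H\ge-\delta$.

In the charts, $4L^{-2}\Delta$ converges to the Euclidean Laplacian, with all derivatives of its coefficients converging locally uniformly. Testing against smooth compactly supported functions, the third inequality gives $\|\Delta^rH\|_2\le C'(2+2\delta)^{2r}$ for all $r$. Hence $\hat H$ is supported in $\{|\xi|\le2+2\delta\}$.

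*The area.* Put $A=\pi j_0^2/(1+\delta)^2$. The positive part of $H$ has integral at least $1/4$. If $|\{H>0\}|<A$, it follows that $\max H\ge1/(4A)$. In either case, Theorem 7 after a dilation gives

$$|\{H>0\}|\ge(1-4\delta)A.$$

For small $\delta$ this exceeds $(1-\epsilon/2)\pi j_0^2$. The open set $\{H>0\}$ then contains a member $U$ of some $\mathcal U_{K_0}$. Since $U$ is compact, $h$ is eventually positive on $\chi_{x'}(U)$, and hence so is $f$. This is a contradiction. ∎

The converse uses a perturbation of Yudin's (1995) polynomial.

**Proposition 9.** *Fix $\epsilon>0$. For all large $L$ and every $x\in S^2$, there is $f\in\Pi_L$ with $\int fp\,d\sigma>0$ that is nonpositive outside a cap centered at $x$ of measure $((1+\epsilon)^2+o(1))j_0^2/L^2$.*

**Proof.** Let $\ell=\lfloor L/2\rfloor$, and let $\cos\theta_\ell$ be the largest zero of the Legendre polynomial $P_\ell$. We use $\ell\theta_\ell\to j_0$ and $P_\ell(\cos\theta)^2\sin\theta\le2/(\pi\ell)$ (Szegő, 1975). Put $\theta'=(1+\epsilon)\theta_\ell$ and

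$$u(y)=\frac{P_\ell(x\cdot y)}{x\cdot y-\cos\theta_\ell},\qquad f(y)=u(y)^2(x\cdot y-\cos\theta').$$

Then $f\le0$ outside the cap of radius $\theta'$, which has the stated measure. Gauss–Legendre quadrature gives

$$\int u^2d\sigma=\frac1{\sin^2\theta_\ell},\qquad\int f\,d\sigma=\frac{\cos\theta_\ell-\cos\theta'}{\sin^2\theta_\ell}\to\epsilon+\frac{\epsilon^2}2.$$

The first identity shows that the integral of $|f|$ over the cap of radius $2\theta'$ is bounded. At distance $\theta\ge2\theta'$ from $x$, we have $|f|\le CP_\ell(\cos\theta)^2/\theta^2$. The integral of $|f|$ beyond any distance $\rho\ge2\theta'$ is therefore $O(1/(\ell\rho))$.

Since $p$ is uniformly continuous, $\int f\,(p-p(x))\,d\sigma\to0$ uniformly in $x$. As $\min p>0$, the claim follows. ∎

**Theorem 10.** *Let $p$ and $q$ be fixed continuous, strictly positive densities on $S^2$, let $\epsilon\in(0,1)$, and let $L\to\infty$.*

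*(a) If $n\ge(1+\epsilon)\,m\log m/(j_0^2\min q)$, then with probability tending to one, (4) has a unique minimizer and (3) is solved by strictly positive weights.*

*(b) If $n\le(1-\epsilon)\,m\log m/(j_0^2\min q)$, then with probability tending to one, no nonnegative weights satisfy the constraints in (3).*

*(c) The least measure of a positivity set satisfies*

$$\inf\Big\{\sigma(f>0):\ 0\ne f\in\Pi_L,\ \int fp\,d\sigma=0\Big\}=\frac{j_0^2+o(1)}{L^2}.$$

**Proof.** Recall that $m\sim L^2$.

(a) Apply Proposition 8 with a tolerance small compared with $\epsilon$. Each of its $O(m)$ sets is missed by all draws with probability at most $m^{-1-\epsilon/2}$. With probability tending to one they are all hit, and Proposition 1(a) applies.

(b) Apply Proposition 9 with a small tolerance, and take an open set on which $q$ is close to its minimum. This set contains at least $c_0m$ disjoint caps of the size given there, for some $c_0>0$. Each is empty with probability at least $m^{-1+\epsilon/2}$.

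The expected number of empty caps thus tends to infinity. The events that they are empty are pairwise negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, some cap is empty with probability tending to one. Now apply Proposition 1(b).

(c) Proposition 8 gives the lower bound. For the upper bound, subtract the positive constant $\int fp\,d\sigma$ from the polynomial of Proposition 9. ∎

The same constant governs ordinary power moments of two variables. Let $\nu$ be the projection of $\sigma$ onto the closed unit disc, so that $d\nu=dx/(2\pi\sqrt{1-|x|^2})$.

**Corollary 11.** *Impose all bivariate power moments of total degree at most $L$, so that $m=(L+1)(L+2)/2-1$. If the target and sampling distributions have fixed continuous, strictly positive densities $p$ and $q$ with respect to $\nu$ on the closed disc, then statements (a) and (b) of Theorem 10 hold with this $m$.*

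**Proof.** Lift the polynomials and densities to the sphere, and note that $m\sim L^2/2$. Let $\delta$ be a small tolerance.

By their construction, all but $O(L)$ of the sets in Proposition 8 lie in one open hemisphere. Their projections have $\nu$-measure at least $(1-\delta)j_0^2/m$. The remaining $O(\sqrt m)$ projections have at least half this measure. The probability of missing some projection is at most

$$O(m)\,m^{-1-\epsilon/2}+O(\sqrt m)\,m^{-(1+\epsilon/2)/2}\to0.$$

This proves (a).

For (b), use caps in the upper hemisphere, and add to the polynomial of Proposition 9 its reflection in the equator. The sum is a polynomial of degree at most $L$ in the first two coordinates. It has positive mean and is nonpositive outside the projected cap. That cap has $\nu$-measure at most $(1+\delta)j_0^2/m$, so the same second moment argument applies. ∎

## 5 Conclusion

On the two-dimensional sphere, with a fixed continuous positive target, the method of Kim and Lee becomes solvable at about $0.173\,m\log m$ uniform draws. Asymptotically, failure below this size cannot be repaired by a better optimizer, because no valid weights exist. The threshold does not depend on the target. Among fixed continuous positive sampling densities, the uniform one has the smallest threshold, smaller even than that of a nonuniform target itself.

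The constant comes from Theorem 7. Among planar functions with frequencies in a given disc and nonnegative integral, no positivity set has smaller area than the best disc.

The proof depends on the weight $|t|$ and therefore on dimension two. We do not determine the constant in higher dimensions, the exact minimum on the sphere for each finite degree, or the second order term of the threshold.
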